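# Towards Understanding the Shape of Double Descent in Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear meta-learner keeps the top $R$ eigenvectors of the task covariance, scales them by the square roots of their eigenvalues, and fits a new task to $t$ samples by minimum-norm least squares. Its error is known to peak near $R=t$. We ask what the rest of the curve can look like, and whether the square root matters.

We answer for Gaussian inputs, every covariance and every finite $t$. Scale the direction with eigenvalue $\lambda$ by $\lambda^{p/2}$. If $p\ge1$, the curve is U-shaped before the peak and strictly decreasing after it, so a third descent is impossible. If $0<p<1$, every finite pattern of rises and falls can occur after the peak. The sample size behaves in the opposite way: at full dimension, more samples never hurt exactly when $p\le 1$. The square root is therefore the only power with both guarantees.

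The proofs identify the Bayes error with a spherical function on the positive definite cone and apply a maximum principle to its Hessian.

## 1 Introduction

Related regression tasks can share a representation that makes a new task learnable from few samples. The standard construction estimates the covariance of the task vectors and projects onto its leading eigenvectors [Kong et al., 2020, Tripuraneni et al., 2021]. [Anonymous, 2021] proposes to keep many directions and weight each by the square root of its eigenvalue. That paper bounds the error at three representation dimensions: the effective dimension, the sample size and the ambient dimension. Its experiments join these points by a double descent curve.

Most information about such curves is asymptotic. Limiting risks are known for ridgeless regression [Hastie et al., 2022], principal component regression [Xu and Hsu, 2019, Green and Romanov, 2024], weighted meta-learning [Sun et al., 2021] and linear probing [Njaradi et al., 2026]. The closest work is [Wu and Xu, 2020]. In the proportional limit, with spectra bounded away from zero and infinity, it finds optimal weights. It also shows that the risk of principal component regression decreases past the peak when the target's coefficients are ordered oppositely to the feature variances.

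At finite sample size, the exact curve is known for equal weights [Breiman and Freedman, 1983, Belkin et al., 2020] and for a surrogate determinantal design [Dereziński et al., 2020]. For Gaussian designs with unequal weights, the available estimates lose constants or error terms [Bartlett et al., 2020, Cheng and Montanari, 2024], so they do not order the errors at $R$ and $R+1$. The monotonicity theorems of [Nakkiran et al., 2021] need an optimally tuned ridge penalty. Without a penalty, suitably designed non-Gaussian features give arbitrarily many descents [Chen et al., 2021].

We ask whether the double descent of the weighted meta-learner is always only double, and what would change under another weighting.

**Contributions:**

For the exact covariance and scaling $\lambda^{p/2}$, we prove the following classification.

| Exponent | Error in $R$, past the peak | Error in $t$, at full dimension |
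|---|---|---|
| $0<p<1$ | any finite pattern is possible | always nonincreasing |
| $p=1$ | always strictly decreasing | always nonincreasing |
| $p>1$ | always strictly decreasing | can increase |

The entry for $p=1$ in the last column is immediate from Bayes optimality. To our knowledge, the other two kinds of guarantee are new at finite sample size: decrease in $R$ for $p\ge1$, and monotonicity in $t$ for $0<p<1$. The first removes both the limit and the spectral assumptions from the monotonicity result of [Wu and Xu, 2020]. It follows from a general comparison theorem: of two weightings that err on the same side of the task covariance, the closer one is better.

Section 2 fixes the model. Subsection 3.1 proves the comparison theorem from a Hessian inequality. Subsections 3.2 and 3.3 vary $R$ and $t$, and Subsection 3.4 allows an estimated covariance. Section 4 gives exact examples. The supplement proves the Hessian inequality and constructs the counterexamples.

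## 2 Problem formulation

Meta-training produces a representation, which meta-testing uses on an independent task. All expectations are conditional on meta-training.

**Definition 2.1** ***Meta-test task.*** *The task is $\beta\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. We observe an independent $X\in\mathbb R^{t\times d}$ with i.i.d. standard normal entries, and $y=X\beta$. Unless stated otherwise, $1\le t<d$.*

**Definition 2.2** ***Weighted representation.*** *A representation consists of an orthogonal matrix $\hat U=[\hat u_1,\dots,\hat u_d]$ and weights $w_1\ge\dots\ge w_d\ge0$. With $W=\mathrm{diag}(w)$ and $B=\hat UW^{1/2}$, the estimate is $\hat\beta=B(XB)^\dagger y$. The truncation $w^{(R)}$ sets all weights after the $R$-th to zero. We call $w$ regular if $w_{\min\{t+2,d\}}>0$.*

**Definition 2.3** ***Expected generalization error.*** *We write $\mathcal E_t(w)=\boldsymbol E\|\hat\beta-\beta\|^2$. The task variance in direction $j$ is $\sigma_j=\hat u_j^\top\Sigma\hat u_j$.*

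**Algorithm 1** Representation with weighting exponent $p$

> **Input:** covariance estimate $\hat M$, dimension $R$, exponent $p$, data $(X,y)$.
> Diagonalize $\hat M=\hat U\,\mathrm{diag}(\hat\lambda)\,\hat U^\top$, with $\hat\lambda$ nonincreasing.
> $w_j\leftarrow\max\{\hat\lambda_j,0\}^p$ and $B\leftarrow\hat U\,\mathrm{diag}(w^{(R)})^{1/2}$.
> **return** $B(XB)^\dagger y$

The weighted and plain schemes of [Anonymous, 2021] are $p=1$ and $p=0$. When $\hat M=\Sigma$, we have $\sigma=\lambda$ and $w=\lambda^p$. Products, ratios and powers of vectors are entrywise.

By rotation invariance we may take $\hat U=I$. Let $x_j$ be the $j$-th *column* of $X$. When at least $t$ weights are positive, $\hat\beta=H_wy$, where $H_w=WX^\top G^{-1}$ and $G=XWX^\top$. Averaging over sign changes of the columns removes the cross terms, so

$$\mathcal E_t(w)=\sum_j\sigma_jg_j(w),\qquad g_j(w)=\boldsymbol E\|e_j-H_wx_j\|^2. \tag{2.1}$$

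We use (2.1) for arbitrary $\sigma\ge0$. The choice $\sigma_j=\beta_j^2$ covers a fixed task.

**Definition 2.4** ***Steepness.*** *For nonnegative vectors, $w$ is steeper than $v$, written $w\trianglerighteq v$, if $w=cv$ for a nonincreasing vector $c\ge0$.*

For example, $w^{(R)}\trianglerighteq w^{(R+1)}$, and $\lambda^p\trianglerighteq\lambda^q$ for $p\ge q$.

## 3 Main theorems

### 3.1 Comparing two weightings

**Theorem 3.1** *Let $v,w$ be regular weights. If $w\trianglerighteq v\trianglerighteq\sigma$ or $\sigma\trianglerighteq v\trianglerighteq w$, then $\mathcal E_t(v)\le\mathcal E_t(w)$.*

For $\hat M=\Sigma$ and $R=d$, the error is thus nonincreasing in $p$ on $[0,1]$ and nondecreasing on $[1,\infty)$.

The proof works with positive weights in the coordinates $z=\log w$. Define

$$\Phi_t=\sum_jw_jg_j(w)=\boldsymbol E\,\mathrm{tr}(W-WX^\top G^{-1}XW),$$

the Bayes error under the prior $\mathcal N(0,W)$. Let $O$ be a Haar orthogonal $d\times d$ matrix with rows $o_k^\top$. Let $D_k$ be the leading $k\times k$ minor of $OWO^\top$, with $D_0=1$, and put

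$$s_k=\frac{D_k}{D_{k-1}}=\min\{v^\top Wv:\ v\in o_k+\mathrm{span}(o_1,\dots,o_{k-1})\},\qquad u_k=\boldsymbol E\log s_k. \tag{3.1}$$

Write $\partial_j=\partial/\partial z_j$. For constant vectors $a,b$, set

$$\partial_a=\sum_ja_j\partial_j,\qquad \mathcal N_{a,b}=\partial_{ab}-\partial_a\partial_b=-\sum_{i,j}a_ib_jw_iw_j\frac{\partial^2}{\partial w_i\partial w_j}.$$

**Lemma 3.2** *For positive weights:*

1. $g_j=\partial\Phi_t/\partial w_j$.
2. $\Phi_t=(d-t)\,\boldsymbol E\sqrt{s_ts_{t+1}}$.
3. $\Phi_t-\Phi_{t+1}=\sum_jw_j\partial_ju_{t+1}$, *and* $u_{t+1}(z)=-u_{d-t}(-z)$.

*Proof.* The matrix $H_wX$ depends only on the row space of $X$, so we may replace $X$ by the first $t$ rows of $O$. Compactness then justifies differentiation under the expectation.

For fixed $X$, the matrix $H_w$ is the unique minimizer of $\sum_jw_j\|e_j-Hx_j\|^2$ over $H$. The envelope theorem gives part 1.

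The matrix $C=W-WX^\top G^{-1}XW$ annihilates $o_1,\dots,o_t$. For $k>t$, the variable $o_k^\top Co_k$ has the law of $s_{t+1}$. Hence $\Phi_t=(d-t)\boldsymbol Es_{t+1}$.

Now rotate rows $t$ and $t+1$ of $O$ by an independent uniform angle. Let $c_1,c_2$ be the eigenvalues of the $2\times2$ Schur complement of these rows given the first $t-1$. The product $s_ts_{t+1}=c_1c_2$ is unchanged, while $s_t=c_1\cos^2\vartheta+c_2\sin^2\vartheta$ with $\vartheta$ uniform. The average of $1/s_t$ is $(c_1c_2)^{-1/2}$, so the average of $s_{t+1}$ is $\sqrt{s_ts_{t+1}}$. This proves part 2.

Since $\partial_j\log D_t=w_jx_j^\top G^{-1}x_j$, we have $\Phi_t=\sum_jw_j(1-\partial_j\boldsymbol E\log D_t)$. Subtracting gives the first identity of part 3. For the second, Jacobi's identity says that $D_k/\det W$ is the trailing $(d-k)\times(d-k)$ minor of $OW^{-1}O^\top$. Reversing the rows of $O$ preserves its law. ∎

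The next inequality is the main technical result.

**Proposition 3.3** *Let $f=\Phi_t$, or $f=u_k$ with $1\le k\le d$. If $z$ is nonincreasing and $a,b$ are nonnegative and nondecreasing, then $\mathcal N_{a,b}f(z)\ge0$.*

For $a=b$ this is concavity in $w$. Concavity gives no sign for distinct directions. The proof, in Supplement A, derives a system of elliptic inequalities for these mixed derivatives and shows that it obeys a maximum principle.

*Proof of Theorem 3.1.* Homogeneity gives $\partial_{\mathbf 1}\Phi_t=\Phi_t$, so $\mathcal N_{\mathbf 1,b}\Phi_t=0$. Constants may therefore be added to $a$ and $b$. By Proposition 3.3, $\mathcal N_{a,b}\Phi_t\le0$ whenever one of $a,b$ is nondecreasing and the other is nonincreasing.

First suppose that $v,w$ are positive. Put $b=\log(w/v)$ and $v(\tau)=v^{1-\tau}w^\tau$, which is nonincreasing for $0\le\tau\le1$. By (2.1) and Lemma 3.2,

$$\frac{d}{d\tau}\mathcal E_t(v(\tau))=-\mathcal N_{a,b}\Phi_t\big|_{v(\tau)},\qquad a=(\sigma/v)e^{-\tau b}.$$

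Under either hypothesis, $a$ and $b$ are monotone in opposite directions. The derivative is therefore nonnegative.

Zero weights can occur only when $d>t+2$. With $G_0=\sum_{i\le t+2}x_ix_i^\top$,

$$\|H_wx_j\|^2\le w_1x_j^\top G^{-1}x_j\le(w_1/w_{t+2})\,x_j^\top G_0^{-1}x_j.$$

The last quadratic form is at most $1$ for $j\le t+2$, and has mean $t$ otherwise. Thus (2.1) is finite and continuous in $(\sigma,w)$ on regular weights, and it suffices to approximate by positive ones.

In the first case, write $w=cv$. By continuity we may assume $\sigma_j>0$ off the support of $v$. Replace each zero $v_j$ by $\varepsilon^j$ to obtain $v'$, and set $w'=(c+\varepsilon)v'$.

In the second case, write $v=cw$ and $\sigma=c'v$. Set $w'=w+\varepsilon$, $v'=(c+\varepsilon)w'$ and $\sigma'=c'v'$.

For small $\varepsilon$ the hypotheses persist. Let $\varepsilon\to0$. ∎

### 3.2 Varying the representation dimension $R$

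Here $\hat M=\Sigma$ and $d\ge t+2$. Write $\mathcal E(R)$ for the error of Algorithm 1, and $\tau_R=\sum_{j>R}\lambda_j$.

• $p\ge1$. The curve has the same qualitative shape for every spectrum.

**Theorem 3.4** *Let $p\ge1$. For every $\Sigma$, the following hold on $1\le R\le d$.*

1. *For $R\le t-2$, $\mathcal E(R)=\frac{t-1}{t-R-1}\tau_R$. This sequence is first nonincreasing and then nondecreasing, where either part may be empty.*
2. *For $|R-t|\le1$, $\mathcal E(R)=\infty$.*
3. *For $R\ge t+2$, $\mathcal E(R)$ is finite and strictly decreasing.*

*Proof.* The discarded coordinates act as independent label noise of mean square $\tau_R$. The inverse Wishart mean gives the formula in part 1 and the infinite values at $R=t-1,t$, as in [Breiman and Freedman, 1983, Belkin et al., 2020].

For $R=t+1$, the estimator applies a right inverse of the first $R$ columns. Its squared Frobenius norm is at least that of their pseudoinverse, which has infinite mean. This proves part 2.

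Within the range of part 1, $\mathcal E(R+1)-\mathcal E(R)$ has the sign of $\tau_R-(t-R-1)\lambda_{R+1}$. When $R$ increases by one, this expression increases by $(t-R-2)(\lambda_{R+1}-\lambda_{R+2})\ge0$. So no fall follows a rise.

For part 3, put $v=w^{(R+1)}$. Since $p\ge1$, we have $w^{(R)}\trianglerighteq v\trianglerighteq\sigma$. Write $v=c\sigma$ and split

$$\sigma=\frac{v}{2c_1}+\sigma'.$$

Then $v\trianglerighteq\sigma'$, because $c_j/(1-c_j/(2c_1))$ is nonincreasing. By Theorem 3.1, the contribution of $\sigma'$ to (2.1) is no larger at $v$ than at $w^{(R)}$.

The contribution of $v/(2c_1)$ is strictly smaller at $v$. Indeed, $H_v$ uniquely minimizes $\sum_jv_j\|e_j-Hx_j\|^2$, and almost surely it differs from $H_{w^{(R)}}$ in row $R+1$. ∎

**Remark 3.1** *Gaussian label noise of variance $\nu^2$ acts as an extra coordinate with weight zero and task variance $\nu^2$, up to the constant $\nu^2$ in the error. The shape in Theorem 3.4 therefore persists with noise. Taking task variances $(\varepsilon v,1)$ in Theorem 3.1 and letting $\varepsilon\to0$ also gives*

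$$w\trianglerighteq v\ \Longrightarrow\ \boldsymbol E\|H_w\|_F^2\ge\boldsymbol E\|H_v\|_F^2$$

*for regular weights. Thus the variance of overparametrized Gaussian ridgeless regression is nondecreasing in every ratio of consecutive feature eigenvalues.*

• $0<p<1$. An arbitrarily small decrease of the exponent below one removes every restriction on the pattern.

**Theorem 3.5** *Fix $0<p<1$, $t\ge1$ and any sequence of $L$ signs. There exist $d$ and $\Sigma\succ0$ such that $\mathcal E(t+4+j)-\mathcal E(t+3+j)$ has the $j$-th sign, for $j=1,\dots,L$.*

The construction, in Supplement B, uses a flat head, $L$ small eigenvalues and a long tail. Each added direction damps the noise from the tail but biases the head. Either effect can be made to dominate at each step.

The plain scheme also lacks the guarantee. For $p=0$ and $R\ge t+2$, the error is $(1-t/R)(\tau_0-\tau_R)+\frac{R-1}{R-t-1}\tau_R$ [Belkin et al., 2020]. It increases in $R$ when $\tau_{t+2}/\tau_0$ is small enough.

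### 3.3 Varying the sample size $t$

**Theorem 3.6** *If $w$ is positive and $\sigma\trianglerighteq w$, then $\mathcal E_{t+1}(w)\le\mathcal E_t(w)$ for all $1\le t<d$. This covers Algorithm 1 with $\hat M=\Sigma$, $R=d$ and $0\le p\le1$. For each $p>1$ and $t\ge1$, that algorithm has $\mathcal E_{t+1}>\mathcal E_t$ for some $d$ and $\Sigma$.*

The first statement also concerns ordinary noiseless regression on Gaussian features with covariance $W$, where $\sigma_j/w_j$ is the squared $j$-th coefficient of the target. If these coefficients are ordered like the eigenvalues, more data never hurts the minimum-norm interpolator.

*Proof.* Let $a=\sigma/w$ and $b=w$, frozen at the given weights. Both are nonnegative and nonincreasing. By Lemma 3.2,

$$\mathcal E_t(w)-\mathcal E_{t+1}(w)=\partial_a\sum_je^{z_j}\partial_ju_{t+1}=(\partial_{ab}+\partial_a\partial_b)u_{t+1}(z)=(\mathcal N_{a,b}u_{d-t})(-z).$$

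The function $u_{d-t}$ is symmetric, so we may reverse the coordinates. Then $-z$ is nonincreasing and $a,b$ are nondecreasing, and Proposition 3.3 applies. The example for $p>1$ is in Supplement B. ∎

### 3.4 Inexact covariance ($\hat M\ne\Sigma$)

**Corollary 3.7** *Run Algorithm 1 with $p=1$, and suppose $\hat M$ has at least $t+2$ positive eigenvalues. For these eigenvalues put $a_j=\sigma_j/\hat\lambda_j$, and let*

$$\Gamma=\max_{i\le j}a_i/a_j,\qquad\Gamma'=\max_{i\le j}a_j/a_i.$$

*Then $\mathcal E_t(w^{(R')})\le\Gamma\,\mathcal E_t(w^{(R)})$ for $t+2\le R\le R'\le d$. If $\hat M\succ0$, then also $\mathcal E_{t'}(w)\le\Gamma'\mathcal E_t(w)$ for $t\le t'\le d$.*

If $(1-\epsilon)\Sigma\preceq\hat M\preceq(1+\epsilon)\Sigma$ with $\epsilon<1$, both factors are at most $(1+\epsilon)/(1-\epsilon)$.

*Proof.* Set $\bar\sigma_j=w_j\max_{i\le j}a_i$ on the support of $w$, and $\bar\sigma_j=\sigma_j$ elsewhere. Then $w\trianglerighteq\bar\sigma$ and $\sigma\le\bar\sigma\le\Gamma\sigma$. Apply Theorem 3.1 to $\bar\sigma$ and use $g_j\ge0$. For the second claim, apply Theorem 3.6 to $\bar\sigma_j=w_j\max_{i\ge j}a_i$. ∎

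## 4 Examples

The following calculations are exact.

**The effect of the exponent.** For $d=2$ and $t=1$, Lemma 3.2 gives $\Phi_1=\sqrt{w_1w_2}$. With $\hat M=\Sigma$, therefore,

$$\mathcal E_1(\lambda^p)=\sqrt{\lambda_1\lambda_2}\,\cosh\Big(\frac{p-1}{2}\log\frac{\lambda_1}{\lambda_2}\Big),$$

which has the shape required by Theorem 3.1.

**Limiting formulas do not cover every spectrum.** For $W=\Sigma$, the proportional-limit formula for the error is $t\kappa$, where $\sum_j\lambda_j/(\lambda_j+\kappa)=t$. For $t=2$ and $\Sigma=\mathrm{diag}(L,1,1)$ it stays below $2$. The true error is unbounded as $L\to\infty$:

$$\boldsymbol Es_3=\int_0^1\frac{dv}{1-(1-1/L)v^2}\sim\tfrac12\log L.$$

**Averaging over the inputs is necessary.** Take $t=2$, $w=(L,1,1,1,1)$ and the fixed columns $(\frac12,0),(0,1),0,0,(1,1)$. As $L\to\infty$, the noise amplification $\|H_{w^{(R)}}\|_F^2$ tends to $5$ for $R=4$ and to $11/2$ for $R=5$. So Remark 3.1 fails for individual designs.

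## 5 Conclusion and discussion

With the exact covariance and square-root weighting, the error curve has at most two descents, for every spectrum and sample size. Past the peak, every truncation strictly increases the error. Flatter powers lose this guarantee, and steeper powers lose monotonicity in the sample size.

Two limitations remain. The proofs use rotation invariance of the inputs, and we do not know what holds for other designs. For an estimated covariance we obtain monotonicity only up to the factors in Corollary 3.7. It would be useful to find estimators for which it holds exactly after averaging over meta-training.

## Supplement A: Proof of Proposition 3.3

The argument borrows two ideas from Dyson Brownian motion. Its linearized drift generates a random walk on the indices [Erdős and Yau, 2015], and its gaps obey a comparison principle [Tsai, 2016]. Positivity arguments of maximum-principle type for spherical functions appear in [Schapira, 2008]. The additional step here is to treat the Hessian in $w$, whose extra source term has a sign by concavity.

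### A.1 Spherical functions

Let $\mathcal C=\{z:z_1>\dots>z_d\}$ and $\mathrm{gap}(z)=\min_j(z_j-z_{j+1})$. For $m\in\mathbb R^d$, define

$$F_m=\prod_ks_k^{m_k},\qquad\phi_m=\boldsymbol EF_m,\qquad\rho_k=\frac{d+1-2k}4,\qquad c(m)=\|m+\rho\|^2-\|\rho\|^2.$$

The function $\phi_m(z)$ is smooth in $(m,z)$ and symmetric in $z$. Put $\psi(y)=\frac12\coth(y/2)$ and

$$\mathcal D=\sum_i\partial_i^2+\sum_{i<j}\psi(z_i-z_j)(\partial_i-\partial_j).$$

We quote one classical fact.

**Lemma A.1** *([Helgason, 1984, Ch. II, Prop. 3.9 and Ch. IV, Thm. 4.3]) For every $m\in\mathbb R^d$, $\mathcal D\phi_m=c(m)\phi_m$ on $\mathcal C$.*

Here $\phi_m$ is Harish-Chandra's integral for a spherical function on $GL_d(\mathbb R)/O(d)$, and $\mathcal D$ is the radial Laplacian. For integer partitions $m$, this is the equation for zonal polynomials in [James, 1968]. Differentiating in $m_k$ at $m=0$ gives $\mathcal Du_k=2\rho_k$.

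We also need elementary estimates. By Cauchy–Binet,

$$D_k=\sum_{|S|=k}\det(O_{[k],S})^2\,e^{z\cdot\mathbf 1_S},$$

with coefficients summing to one. Write $\mu_k=\det(O_{[k],[k]})^2$ and $\mu_0=1$. On $\mathcal C$,

$$\mu_k\le D_k\,e^{-(z_1+\dots+z_k)}\le1. \tag{A.1}$$

For $0<k<d$, the variable $\mu_k$ has Wilks' distribution: it is a product of independent $\mathrm{Beta}(j/2,(d-k)/2)$ variables, $j=1,\dots,k$. Hence $\boldsymbol E\mu_k^{-\gamma}<\infty$ for $\gamma<1/2$.

**Lemma A.2** *Fix $m$.*

1. *The first and second derivatives of $\log F_m$ are bounded uniformly in $z\in\mathbb R^d$ and $O$. Those of $\log\phi_m$ are also bounded.*
2. *Almost surely, $\nabla\log F_m\to m$ and $\nabla^2\log F_m\to0$ as $\mathrm{gap}(z)\to\infty$.*
3. *There is $c_0>0$ with $\phi_m\ge c_0e^{m\cdot z}$ on $\mathcal C$.*

*Proof.* Give each set $S$ probability proportional to its term in $D_k$. The gradient and Hessian of $\log D_k$ are the mean and covariance of $\mathbf 1_S$, so they are bounded. It follows that the first two derivatives of $F_m$ are $O(F_m)$, and those of $\phi_m$ are $O(\phi_m)$. This proves part 1.

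When $\mu_k>0$, this distribution concentrates on $S=[k]$ as the gaps grow, which proves part 2. For part 3, use (A.1) on the event $\min_k\mu_k\ge1/2$, which has positive probability. ∎

### A.2 A system for the Hessian

Put $\kappa_{ij}=1/\big(4\sinh^2((z_i-z_j)/2)\big)$ and

$$(Ka)_i=\sum_{j\ne i}\kappa_{ij}(a_j-a_i).$$

For $1\le k<d$, let $\eta_k=e_{k+1}+\dots+e_d$. The vector $v=K\eta_k$ has entries

$$v_i=\sum_{j>k}\kappa_{ij}\quad(i\le k),\qquad v_i=-\sum_{j\le k}\kappa_{ij}\quad(i>k).$$

Since $\kappa_{ij}$ decreases with $|z_i-z_j|$, the vector $v$ is nondecreasing on each of these two ranges when $z\in\mathcal C$. With $q_{kl}=v_{l+1}-v_l$, we obtain

$$K\eta_k=v_1\mathbf 1+\sum_{l<d}q_{kl}\eta_l,\qquad v_1\ge0,\qquad q_{kl}\ge0\ \ (l\ne k),\qquad\sum_lq_{kl}=v_d-v_1\le0. \tag{A.2}$$

**Lemma A.3** *Let $f$ be smooth, symmetric and concave in $w$. Suppose $\mathcal Df-cf$ is constant, and $\mathcal N_{\mathbf 1,b}f\ge0$ for all $b\ge0$. Then $N_{kl}=\mathcal N_{\eta_k,\eta_l}f$ satisfies, on $\mathcal C$,*

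$$(\mathcal D-c)N_{kl}+\sum_jq_{kj}N_{jl}+\sum_jq_{lj}N_{kj}\le0. \tag{A.3}$$

*Proof.* Write $N(a,b)=\mathcal N_{a,b}f$, a symmetric bilinear form at each point. Fix $i<j$, and put $\alpha=e_i-e_j$ and $a_\alpha=a_i-a_j$. Evaluate $\psi$ at $z_i-z_j$, so that $\psi'=-\kappa_{ij}$ and $\psi''=2\psi\kappa_{ij}$. The product rule gives

$$\mathcal N_{a,b}(\psi\,\partial_\alpha f)-\psi\,\partial_\alpha N(a,b)=\kappa_{ij}\big[a_\alpha\partial_b\partial_\alpha f+b_\alpha\partial_a\partial_\alpha f-(ab)_\alpha\partial_\alpha f-2\psi a_\alpha b_\alpha\partial_\alpha f\big].$$

Substitute $\partial_b\partial_\alpha f=b_i\partial_if-b_j\partial_jf-N(\alpha,b)$, and likewise with $a$. The bracket becomes

$$-a_\alpha N(\alpha,b)-b_\alpha N(a,\alpha)+a_\alpha b_\alpha P_{ij},\qquad P_{ij}=(1-2\psi)\partial_if+(1+2\psi)\partial_jf.$$

Since $2\psi=(w_i+w_j)/(w_i-w_j)$,

$$P_{ij}=\frac{2w_iw_j}{w_i-w_j}\Big(\frac{\partial f}{\partial w_j}-\frac{\partial f}{\partial w_i}\Big)\ge0.$$

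The sign holds because a symmetric concave function has the smaller partial derivative at the larger coordinate.

Now apply $\mathcal N_{a,b}$ to the constant $\mathcal Df-cf$. Using $Ka=-\sum_{i<j}\kappa_{ij}a_\alpha\alpha$, we get

$$(\mathcal D-c)N(a,b)+N(Ka,b)+N(a,Kb)=-\sum_{i<j}\kappa_{ij}a_\alpha b_\alpha P_{ij}.$$

For $a=\eta_k$ and $b=\eta_l$, we have $a_\alpha b_\alpha\ge0$, so the right side is nonpositive. Expand by (A.2) and discard the nonnegative terms involving $\mathbf 1$. ∎

### A.3 A maximum principle

The domain $\mathcal C$ is unbounded, and the coefficients of (A.3) are singular on its boundary. One barrier handles both difficulties.

**Lemma A.4** *Suppose $m+\rho$ is strictly decreasing. Let smooth functions $N_{kl}$ satisfy (A.3) with $c=c(m)$. Suppose each $e^{-m\cdot z}N_{kl}$ is bounded below on $\mathcal C$ and has nonnegative lower limit as $\mathrm{gap}(z)\to\infty$. Then all $N_{kl}\ge0$.*

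*Proof.* Adding $\varepsilon\phi_m$ to every $N_{kl}$ preserves (A.3), by Lemma A.1 and the row sums in (A.2). We can let $\varepsilon\to0$ at the end. By Lemma A.2(3), we may thus assume that $N_{kl}\ge0$ whenever $\mathrm{gap}(z)>M$, for some $M$.

*The barrier.* For $j<d$, let $m^j=m-\delta(e_j-e_{j+1})$. For small $\delta>0$,

$$c(m^j)=c-2\delta\big[(m+\rho)_j-(m+\rho)_{j+1}\big]+2\delta^2<c.$$

Define

$$V=\prod_{i<j}2\sinh\frac{z_i-z_j}2,\qquad h=C_0+(2\|\rho\|+1)\sqrt{1+\|z\|^2}-\log V,\qquad\Psi=h\sum_{j<d}\phi_{m^j}.$$

Since $V=e^{2\rho\cdot z}\prod_{i<j}(1-e^{z_j-z_i})$,

$$h\ge C_0+\|z\|-\sum_{i<j}\log(1-e^{z_j-z_i}).$$

Thus $h\ge C_0$, and the sublevel sets of $h$ are compact subsets of $\mathcal C$.

We claim that $\mathcal Dh+2\nabla\log\phi_{m^j}\cdot\nabla h$ is bounded. Note that $\mathcal D=\Delta+\nabla\log V\cdot\nabla$, where $\Delta=\sum_i\partial_i^2$. The Vandermonde formula writes $V$ as a signed sum of exponentials $e^{2\rho'\cdot z}$, with $\rho'$ a permutation of $\rho$. Hence

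$$\mathcal D\log V=\Delta V/V=4\|\rho\|^2.$$

Next, suppose $\chi$ is symmetric with bounded first and second derivatives. Then $(\partial_i-\partial_j)\chi$ vanishes on $z_i=z_j$ and is $O(\min\{1,|z_i-z_j|\})$. So $\nabla\log V\cdot\nabla\chi$ is bounded. Taking $\chi=\sqrt{1+\|z\|^2}$ and $\chi=\log\phi_{m^j}$ proves the claim, with a bound independent of $C_0$.

For large $C_0$, it follows that

$$(\mathcal D-c)\Psi=\sum_j\phi_{m^j}\big[(c(m^j)-c)h+\mathcal Dh+2\nabla\log\phi_{m^j}\cdot\nabla h\big]<0.$$

*The touching point.* Wherever some $N_{kl}<0$, there is $j$ with $z_j-z_{j+1}\le M$. At such a point, Lemma A.2(3) gives $\phi_{m^j}\ge c_0e^{-\delta M}e^{m\cdot z}$. Consequently, $-N_{kl}/\Psi\le C/h$ throughout $\mathcal C$, for a constant $C$.

If some $N_{kl}$ is negative, then $-N_{kl}/\Psi$ attains a positive maximum $\theta$ over all points and index pairs, say at $(z^*,k,l)$. All functions $Z_{ij}=N_{ij}+\theta\Psi$ are nonnegative, and $Z_{kl}(z^*)=0$.

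At this interior minimum, $(\mathcal D-c)Z_{kl}\ge0$. The coupling terms are also nonnegative, because only $q_{kk}$ and $q_{ll}$ can be negative and they multiply $Z_{kl}=0$. So the left side of (A.3), applied to $Z$, is nonnegative at $z^*$.

By linearity, the same expression is at most

$$\theta\Big[(\mathcal D-c)\Psi+\Big(\sum_jq_{kj}+\sum_jq_{lj}\Big)\Psi\Big]<0.$$

This is a contradiction. ∎

### A.4 Completing the proof

Every nonnegative nondecreasing vector is a nonnegative combination of $\mathbf 1,\eta_1,\dots,\eta_{d-1}$. It therefore suffices to check the hypotheses of Lemmas A.3 and A.4. Ties in $z$ then follow by continuity.

• $f=u_n$. By (3.1), $s_n$ is concave and nondecreasing in $w$, so $u_n$ is too. Also $\mathcal Du_n$ is constant. Since $\partial_{\mathbf 1}u_n=1$, we have $\mathcal N_{\mathbf 1,b}u_n=\partial_bu_n\ge0$ for $b\ge0$. Thus Lemma A.3 applies with $c=0$.

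By Lemma A.2, applied to $F_{e_n}=s_n$, the functions $N_{kl}$ are bounded and tend to $(\eta_k)_n(\eta_l)_n\ge0$ as $\mathrm{gap}(z)\to\infty$. Lemma A.4 applies with $m=0$.

• $f=\Phi_t$. For $0<\gamma<1/2$, let

$$m=\gamma(e_t+e_{t+1})+\frac{1-2\gamma}{d}\mathbf 1.$$

This is a probability vector. Hence $F_m$ is a weighted geometric mean of positive concave functions of $w$, and $\phi_m$ is concave and homogeneous of degree one. In particular $\mathcal N_{\mathbf 1,b}\phi_m=0$, so Lemma A.3 applies to $\phi_m$.

Consecutive entries of $m+\rho$ decrease by at least $1/2-\gamma>0$. By (A.1),

$$0\le e^{-m\cdot z}F_m\le\mu_{t-1}^{-\gamma},$$

and the right side is integrable. By Lemma A.2, the ratio $\mathcal N_{\eta_k,\eta_l}F_m/F_m$ is uniformly bounded. For $k\le l$, as $\mathrm{gap}(z)\to\infty$, it converges almost surely to

$$(m\cdot\eta_l)(1-m\cdot\eta_k)\ge0.$$

So $e^{-m\cdot z}N_{kl}$ is bounded, and its negative part tends to zero by dominated convergence. Lemma A.4 gives the inequality for $\phi_m$.

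Finally, let $\gamma\uparrow1/2$ at fixed $z$. The derivatives of $\phi_m$ converge to those of $\Phi_t/(d-t)$, by Lemma 3.2(2). ∎

## Supplement B: The counterexamples

Put $J=H_w^\top H_w=G^{-1}XW^2X^\top G^{-1}$. Expanding (2.1) gives

$$g_i=1+\boldsymbol E\big[x_i^\top Jx_i-2w_ix_i^\top G^{-1}x_i\big]. \tag{B.1}$$

In both examples the first $k$ eigenvalues equal one, and $G_0=\sum_{i\le k}x_ix_i^\top$.

### B.1 Proof of Theorem 3.5

Set $S_0=1$. Recursively, let $\zeta_j=\frac35S_{j-1}$ for a prescribed rise and $\zeta_j=\frac25S_{j-1}$ for a fall, and put $S_j=S_{j-1}-\zeta_j$. Then $\zeta_{j+1}/\zeta_j\le9/10$. Take $k=t+4$ and

$$\Sigma=\mathrm{diag}\big(\mathbf 1_k,\ (\varepsilon\zeta_1)^{1/p},\dots,(\varepsilon\zeta_L)^{1/p},\ (\varepsilon/N)\mathbf 1_N\big).$$

Here $N$, depending on $\varepsilon$, is large enough that the entries are nonincreasing.

For $k=t+4$, the inverse Wishart second moment is

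$$b:=\boldsymbol E\,\mathrm{tr}\,G_0^{-2}=t(t+3)/12.$$

For an independent standard normal $x$, the variable $Q=x^\top G_0^{-1}x$ is a ratio $\chi^2_t/\chi^2_5$ of independent variables. Thus $\boldsymbol E(Q+Q^2)=t(t+3)/3=4b$.

Fix $R=k+j$ with $0\le j\le L$, and put $Y_n=\sum_{i\le j}\zeta_i^nx_{k+i}x_{k+i}^\top$. Then $G=G_0+\varepsilon Y_1$ and $XW^2X^\top=G_0+\varepsilon^2Y_2$, so

$$J-G_0^{-1}=-\varepsilon G^{-1}Y_1G_0^{-1}-G^{-1}(\varepsilon Y_1-\varepsilon^2Y_2)G^{-1}. \tag{B.2}$$

We expand the three blocks of (2.1) as $\varepsilon\to0$. Dominated convergence applies because $G^{-1}G_0G^{-1}\preceq G^{-1}\preceq G_0^{-1}$, $b<\infty$, and $G_0$ is independent of the other columns.

By (B.1), the first $k$ coordinates contribute

$$k-t+\varepsilon^2\boldsymbol E\,\mathrm{tr}\big[(G^{-1}Y_1)^2+Y_2G^{-1}G_0G^{-1}\big]=k-t+\varepsilon^2b\Big[3\sum_{i\le j}\zeta_i^2+\Big(\sum_{i\le j}\zeta_i\Big)^2\Big]+o(\varepsilon^2).$$

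Each of the next $L$ coordinates has $g_i=1+\boldsymbol E\,\mathrm{tr}\,G_0^{-1}+O(\varepsilon)$, by (B.1) and (B.2). Their eigenvalues are $o(\varepsilon)$ because $p<1$. Their contribution is therefore independent of $j$ up to $o(\varepsilon^2)$.

The last $N$ coordinates have weight zero. Whatever $N$ is, they contribute

$$\varepsilon(1+\boldsymbol E\,\mathrm{tr}\,J)=\varepsilon(1+\boldsymbol E\,\mathrm{tr}\,G_0^{-1})-2\varepsilon^2b\sum_{i\le j}\zeta_i+o(\varepsilon^2).$$

Adding the blocks gives, with $C_\varepsilon$ independent of $j$,

$$\mathcal E(k+j)=C_\varepsilon+\varepsilon^2b\Big[3\sum_{i\le j}\zeta_i^2+S_j^2\Big]+o(\varepsilon^2).$$

Hence

$$\mathcal E(k+j)-\mathcal E(k+j-1)=2\varepsilon^2b\,\zeta_j(2\zeta_j-S_{j-1})+o(\varepsilon^2).$$

For small $\varepsilon$, all $L$ differences have the prescribed signs. ∎

### B.2 The case $p>1$ of Theorem 3.6

Take $k=t+3$ and $\Sigma=\mathrm{diag}(\mathbf 1_k,N^{-1}\mathbf 1_N)$. Consider a sample size $n\in\{t,t+1\}$. The matrix $S=N^{-1}\sum_{i>k}x_ix_i^\top$ is independent of $G_0$ and tends to $I_n$ in $L^1$ as $N\to\infty$. We have $G=G_0+N^{1-p}S$, and (B.1) gives

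$$\mathcal E_n=k+1+\boldsymbol E\,\mathrm{tr}\big[J(G_0+S)-2G^{-1}(G_0+N^{-p}S)\big].$$

Since $p>1$, the trace converges in probability to $\mathrm{tr}\,G_0^{-1}-n$. Since $J\preceq G^{-1}\preceq G_0^{-1}$, its absolute value is at most $3n+\mathrm{tr}(G_0^{-1}S)$, which converges in $L^1$. Therefore

$$\mathcal E_n\to k+1-n+\frac{n}{k-n-1}.$$

This limit is $4+t/2$ for $n=t$ and $4+t$ for $n=t+1$. Thus $\mathcal E_{t+1}>\mathcal E_t$ for large $N$. ∎
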